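# Minimum-Norm Transformers with a Hyperbolic Read-Out as Almost Universally Consistent Median Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Large networks fit their training data exactly, yet shallow ReLU networks of minimum weight norm are known to be inconsistent on noisy data already in dimension one. Motivated by a recent analysis of hyperbolic Transformers, we show that negative curvature changes this. Our model consists of a Transformer encoder of fixed size with an input skip connection, a normalization with a learned scalar gain, and one layer of horospherical neurons of unrestricted width. The estimator is the interpolant of least weight norm, with the read-out biases unpenalized. Nothing is tuned to the sample size $t$.

For ReLU neurons and an exponentially parametrized gain, we prove at every curvature $-c<0$ that the absolute-error risk converges almost surely to its minimum. We require only bounded inputs, integrable responses, and a moment of order $p>2$ for the logarithm of the distance between two independent inputs. The statement fails for $p<2$, and it fails at $c=0$. For softplus neurons an ordinary linear gain suffices after truncation, provided the responses are bounded and small balls have polynomially small mass. Bayes consistency for binary classification follows. For bounded responses, adding uniform noise to the labels gives consistency for the conditional mean. When all the logarithmic moments are finite and the conditional median is a Barron function, the ReLU model with a sixth-power gain has excess risk $\mathcal O(t^{-1/4+\epsilon})$ in every dimension.

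## 1 Introduction

Transformers are often trained in a regime where they can fit every training label. A statistical theory for this regime must explain why a network that reproduces the noise can still approach the best predictor.

A recent paper [1] takes up this question for Transformers on the Poincaré ball. It argues that truncated empirical risk minimizers are universally consistent when the truncation radius approaches the boundary, and it obtains the Euclidean case by letting the curvature vanish. Its hypothesis class has unbounded depth, however, while its capacity estimate counts the parameters of boundedly many blocks. Once a class can interpolate, minimizing the empirical risk no longer specifies an estimator, and some minimizers can be consistent while others are not [2]. The question behind [1] is therefore **whether a canonical empirical risk minimizer is consistent, and whether curvature matters for the answer**.

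The canonical choice is the minimizer of least weight norm, which is what vanishing weight decay selects. For shallow Euclidean ReLU networks it is inconsistent on the line [3, 4]. We show that it becomes consistent, in every fixed dimension and for nearly all atomless designs, with a suitable hyperbolic read-out.

**Contributions.** For the model of Section 3.3 and bounded inputs, we prove the following.

1. With ReLU neurons and an exponential or high-power gain, minimum-norm interpolation is strongly consistent for the absolute loss at every $c>0$, under a logarithmic moment condition on the design (Theorem 1). With softplus neurons, bounded responses and a small-ball condition, a linear gain suffices after truncation (Theorem 2).
2. The estimator converges to the conditional *median* when that is unique, although it is a least-squares fit. For bounded responses, adding noise to the labels restores the conditional mean (Corollary 3).
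3. Under regularity assumptions on the median, the ReLU model has rates whose exponents do not depend on the dimension (Theorem 4). Bounds of this kind are posed as future work in [1].
4. Theorem 1 is false at $c=0$, and for the exponential gain its moment exponent cannot be lowered below $2$ (Theorem 5 and Proposition 6).

Our class differs from that of [1]: we fix the depth, and we add a skip connection and a wide read-out. Our results concern global minimizers of the norm, and we make no claim that gradient descent finds them.

## 2 Related Works

**Benign Overfitting in Fixed Dimension.** Consistent interpolation is possible with singular smoothing kernels [5, 6] and specially constructed networks [2]. For classification it is also possible with kernels of infinitely deep networks [7]. It is impossible with the Laplace kernel at any bandwidth [8].

The closest result is that of Haas et al. [9]. They prove consistency, under the small-ball condition (F) below, for kernels and kernel-regime networks with an added spike whose height and width are scheduled with $t$. They also obtain nearly optimal Sobolev rates, which we do not, and they leave feature learning to future work. We share their decomposition of the predictor into signal and spikes. In our model the features are learned, and norm minimization sets the scale of the spikes. The idea that one private feature per sample turns hard constraints into a loss is older; see [10].

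**Minimum-Norm Networks.** Weight decay on a homogeneous layer is equivalent to an $\ell^1$ penalty [11], and the resulting function classes have dimension-free estimation exponents [12, 13]. Yang and Zhou [14] prove optimal rates for regularized shallow ReLU networks and ask whether the minimum-norm solutions are consistent. The univariate answers are negative [3, 4]. We know of no earlier fixed architecture whose minimum-weight-norm interpolant is proved consistent in every fixed dimension.

**Hyperbolic Neural Networks.** Horospherical neurons were studied by Wang [15] and by Sonoda et al. [16]. Normalization with one learned scalar appears in [17]. Learning the logarithm of the scale before the exponential map is the practice of [18]. We combine these existing components.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $t$, $\mu$ | Sample size and law of the input |
| $-c$, $\kappa=\sqrt c$ | Curvature of the read-out and its scale |
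| $u_\theta(x)$, $G(\gamma)$ | Normalized representation and its gain |
| $J$ | Squared weight norm |
| $\mathcal L$, $\mathcal L_t$, $\mathcal L^*$ | Absolute-error risk, its empirical version, its infimum |
| $\pi_M$ | Truncation to $[-M,M]$ |

## 3 Extending the Framework to Interpolating Networks

### 3.1 A Motivating Example

Place the inputs on a sphere of radius $G$, and suppose that one neuron must change the prediction at a single sample by $r$.

In Euclidean space the neuron is active on a half-space. Isolating a cap of angular width $\delta$ costs a squared norm of order $|r|/(G\delta^2)$. Narrow corrections are expensive, and increasing $G$ discounts narrow and broad features equally.

In hyperbolic space the neuron is active on a horoball. Isolating a cap of width about $e^{-s}$ costs $|r|/(G-s/\kappa)$. For large $G$ this hardly depends on the width. A broad feature of unit height still costs an amount of order $\kappa$. Increasing $G$ thus discounts only narrow corrections, which a test point is unlikely to meet.

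### 3.2 Preliminaries on Transformer Encoders

We identify a token sequence with the vector $x\in\mathbb R^n$ of its tangent coordinates at the origin. An *encoder* is a continuous map $(\theta,x)\mapsto E_\theta(x)\in\mathbb R^{n'}$, with $\theta$ in a fixed space $\mathbb R^W$, that has two properties:

- it is definable in the real field with exponentiation;
- on each bounded set of inputs, $|E_\theta(x)|\le C(1+|\theta|)^C$ for some $C$.

The softmax–ReLU Transformers of [1], Euclidean or hyperbolic, are encoders for every fixed size and depth. Indeed, they are built from arithmetic, square roots, comparisons, exponentials and logarithms. The growth bound holds because attention weights lie in $[0,1]$ and, by the triangle inequality,
$$|\log_0(x\oplus y)|\le|\log_0x|+|\log_0y|.$$
We also allow the empty encoder, with $n'=W=0$.

### 3.3 The Hyperbolic Read-Out

Let $D=n+n'+1$. We append the input and a constant to the encoding, and normalize:
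$$u_\theta(x)=\frac{(x,E_\theta(x),1)}{|(x,E_\theta(x),1)|}\in\mathbb S^{D-1}.$$
This vector is multiplied by a gain $G(\gamma)$ with a trainable parameter $\gamma\in\mathbb R$. The *exponential gain* is $e^\gamma$, and the *power gain* is $|\gamma|^k$.

For a unit vector $\xi$ and $v\in\mathbb R^D$, set
$$\langle \xi,v\rangle_c=-\frac1\kappa\log\Big(\cosh(\kappa|v|)-\sinh(\kappa|v|)\,\langle\xi,v/|v|\rangle\Big),\qquad \langle w,v\rangle_c=|w|\,\langle w/|w|,v\rangle_c .$$
Both are extended by continuity at zero. The first is the negative Busemann function of the ideal point $\xi$, evaluated at the point with normal coordinates $v$. As $c\to0$, $\langle w,v\rangle_c$ tends to the usual inner product, which we denote by $\langle w,v\rangle_0$.

The network and its squared norm are
$$f(x)=a_0+\sum_{j=1}^N a_j\,\sigma\big(\langle w_j,G(\gamma)u_\theta(x)\rangle_c+b_j\big),\qquad J=|\theta|^2+\gamma^2+\sum_{j=1}^N(a_j^2+|w_j|^2).\tag{1}$$
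The width $N$ is finite but unrestricted.

## 4 Theoretical Analysis

Let $(X_i,Y_i)_{i\le t}$ be i.i.d. copies of $(X,Y)$, where $X$ is bounded, $Y$ is real, and $\mathbb E|Y|<\infty$. A sequence-valued response can be treated with one network for each tangent coordinate. Write
$$\mathcal L(f)=\mathbb E|Y-f(X)|,\qquad \mathcal L_t(f)=\frac1t\sum_{i=1}^t|Y_i-f(X_i)|,\qquad \mathcal L^*=\inf_{f\text{ measurable}}\mathcal L(f).$$
The estimator $\hat f_t$ is any solution of
$$\text{minimize } J\quad\text{subject to}\quad f(X_i)=Y_i\ \text{ for all } i\le t.\tag{2}$$
For ReLU neurons and distinct inputs a solution exists (Lemma 7).

With $X'$ an independent copy of $X$, we use two conditions on the design.

- **(A$_p$)** $\mathbb E\,\Lambda(X,X')^p<\infty$, where $\Lambda(x,x')=\log(e+1/|x-x'|)$.
- **(F)** $\mu(B(x,r))\le Cr^\nu$ for some $C,\nu>0$ and all $x$ and $r$.

**Theorem 1.** *Let $c>0$, let $\sigma$ be the ReLU, and fix any encoder. Assume (A$_p$) and one of the following:*

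*(i) the gain is exponential and $p>2$;*

*(ii) the gain is $|\gamma|^k$ and $\frac2{k+2}+\frac1p<\frac12$.*

*Then almost surely $\mathcal L(\hat f_t)\to\mathcal L^*$, for every choice of solutions of (2). If $\mathcal L^*>0$, the learned gain tends to infinity.*

*Proof.* See Appendix B.

Case (ii) requires $k>2$. A smooth activation removes the need for any special parametrization.

**Theorem 2.** *Let $c>0$, $\sigma(v)=\log(1+e^v)$ and $G(\gamma)=|\gamma|$, and fix any encoder. Assume (F) and $|Y|\le M$. Let $\hat f_t$ be any interpolant whose squared norm is within $1$ of the infimum in (2). Then $\mathcal L(\pi_M\hat f_t)\to\mathcal L^*$ almost surely.*

*Proof.* See Appendix C.

**Feasibility of the conditions.** Condition (F) implies (A$_p$) for every $p$. It holds whenever $X$ has a bounded density on a compact smooth submanifold, possibly with boundary, of any positive dimension. It also holds for many singular laws, such as the Cantor measure. Both conditions exclude atoms, at which noisy labels could not be interpolated. No continuity of the conditional law of $Y$ is assumed.

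**Interpretation.** In [1], the approach to the boundary of the ball is a hypothesis. In Theorem 1 it is a consequence of minimizing the norm. The cost of a spike is proportional to the absolute residual, so (2) behaves like regularized median regression, whichever loss was used to fit the data.

**Corollary 3.** *Let $\bar f_t$ be $\hat f_t$ in the setting of Theorem 1, or its truncation in the setting of Theorem 2. The following hold almost surely.*

*(a) If the conditional median is unique, $\bar f_t$ converges to it in $\mu$-probability.*

*(b) If $Y\in\{-1,1\}$, the error of $\operatorname{sign}\bar f_t$ tends to the Bayes error.*

*(c) Let $|Y|\le M$, and train on the labels $Y_i+U_i$, where the $U_i$ are independent and uniform on $[-2M,2M]$. Then $\int(\pi_M\bar f_t-\mathbb E[Y\mid X=\cdot\,])^2\,d\mu$ is at most $4M$ times the excess absolute risk of the perturbed problem. In particular, it tends to zero.*

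Part (c) is the kind of least-squares consistency sought in [1].

**Sample Complexity.** Call $g$ a *Barron function of the encoder* if, for some $\theta$ and some finite signed measure $m$ on $\mathbb S^{D-1}\times[-1,1]$,
$$g(x)=\alpha_0+\int(\langle\xi,u_\theta(x)\rangle-\tau)_+\,dm(\xi,\tau).\tag{3}$$
These are the functions computed by the same encoder with a Euclidean ReLU read-out of finite norm and possibly infinite width.

**Theorem 4.** *Let $c>0$, let $\sigma$ be the ReLU, assume (A$_p$), and let $f^*$ be a conditional median.*

*(a) If $G(\gamma)=\gamma^6$, $p>4$, and $f^*$ is a Barron function of the encoder, then almost surely*
$$\mathcal L(\hat f_t)-\mathcal L^*=\mathcal O(t^{-1/4+1/p}\log t).$$

*(b) Let the gain be exponential, $p>2$, and $Y$ bounded. Suppose that $e_\pm(x)=\mathbb E[(Y-f^*(X))_\pm\mid X=x]$ are both bounded away from zero. Suppose also that, with $u_0$ the representation at $\theta=0$,*
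$$f^*(x)=a+\int\varphi(\langle u_0(x),u_0(x')\rangle)\,h(x')\,d\mu(x')$$
*for some $a\in\mathbb R$, $\varphi\in C^2[-1,1]$ and bounded $h$. Then almost surely*
$$\mathcal L(\hat f_t)-\mathcal L^*=\mathcal O(t^{-1/2+1/p}\log^3t).$$

*Proof.* See Appendix B.4.

The representation in (b) is a source condition of the kind used in kernel regression, but the estimator does not know the kernel $\varphi$. The constants in both parts may depend on the dimension.

**Necessity of the assumptions.** The network (1) is continuous in $c$, but its consistency does not pass to the limit $c\to0$.

**Theorem 5.** *Let $c=0$ and $n=1$, with ReLU neurons, the empty encoder, and either type of gain. Let $\arctan X$ be uniform on $[0,1/4]$, and let $Y$ be independent of $X$ and uniform on $\{-1,0,1\}$. There is $\delta>0$ such that, with probability tending to one, every solution of (2) satisfies $\mu\{|\hat f_t|\ge\delta\}\ge\delta$. Hence $\mathcal L(\hat f_t)\ge\mathcal L^*+\delta^2/3$.*

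This design satisfies (F), and the conditional mean and median both vanish. With the exponential gain, the same estimator on the same data is consistent for every $c>0$.

**Proposition 6.** *Let $c>0$ and $0<p<2$, with ReLU neurons, the empty encoder and the exponential gain. There is a bounded pair $(X,Y)$ satisfying (A$_p$) whose excess risk $\mathcal L(\hat f_t)-\mathcal L^*$ exceeds a positive constant with probability tending to one.*

Both results are proved in Appendix D.

**Outline of the proof of Theorem 1.** We cut every neuron at a fixed depth. In Step 1 we show that the deep part of a neuron serves essentially one sample. In Step 2 we show that the shallow parts generalize, so the risk of an interpolant is controlled by its norm, with the exact leading constant. In Step 3 we build an interpolant that attains this constant.

## 5 Conclusion & Future Works

For the model (1), negative curvature makes minimum-norm interpolation a consistent median regressor under weak conditions on the design, without any schedule. The ReLU version loses this property at zero curvature.

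We do not know whether gradient descent reaches these solutions, or whether ReLU neurons work with a linear gain. Our proof also needs the skip connection, which prevents the encoder from sending many samples into one deep horoball. Removing it is a further open problem.

# Appendix

Constants $C$ may depend on the distribution, the architecture, and quantities fixed in a statement. They never depend on $t$. "Eventually" means almost surely for all large $t$. We use the fact that a family of sets definable in the real exponential field has finite VC dimension [19, 20].

## A Fundamentals of Horospherical Neurons

For $c>0$, put $R=\kappa G$. For unit vectors $\xi$ and $u$, define
$$\beta_\xi(u)=-\tfrac12\log\Big(e^{-2R}+(1-e^{-2R})\tfrac{|u-\xi|^2}4\Big).$$
This is symmetric in $\xi$ and $u$. Since $\langle\xi,u\rangle=1-|u-\xi|^2/2$,
$$\langle\xi,Gu\rangle_c=\frac{2\beta_\xi(u)-R}\kappa,\qquad 0\le\beta_\xi(u)\le\min\Big\{R,\log\frac2{|u-\xi|}\Big\},\qquad\beta_\xi(\xi)=R.\tag{4}$$
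For $R>0$ we can invert the definition:
$$\langle\xi,u\rangle=q(\beta_\xi(u)),\qquad q(s)=1-2\,\frac{e^{-2s}-e^{-2R}}{1-e^{-2R}}.\tag{5}$$
If $R\ge1$, then $q(0)=-1$, $0<q'(s)\le5e^{-2s}$ and $q''=-2q'$.

**Lemma 7 (Normal form).** *For ReLU neurons and $c>0$, problem (2) is equivalent to minimizing $J=|\theta|^2+\gamma^2+\kappa A$ over interpolants of the form*
$$f(x)=\alpha_0+\sum_j\alpha_j\big(\beta_{\xi_j}(u_\theta(x))-s_j\big)_+,\qquad s_j\in[0,R],\qquad A=\sum_{j\ge1}|\alpha_j|.\tag{6}$$
*For distinct inputs and any $c\ge0$, the minimum in (2) is attained.*

*Proof.* Neurons with $w_j=0$ are constants. For the others, (4) gives the form (6) with $\alpha_j=2a_j|w_j|/\kappa$. We have $a_j^2+|w_j|^2\ge\kappa|\alpha_j|$, with equality after rescaling. Moving a threshold into $[0,R]$ changes its neuron by a constant.

For existence, note that $u_\theta$ is injective and that $\langle\xi,Gu\rangle_c$ has its unique maximum at $u=\xi$ when $G>0$. So a neuron can isolate any one sample, and the problem is feasible. Fix $\theta$ and $\gamma$. Carathéodory's theorem in $\mathbb R^t$ reduces the width to $t+1$ without increasing $\sum|a_j||w_j|$. We may also take $|b_j|\le G|w_j|$. All parameters are then bounded on a sublevel set of $J$, and the constraints are closed. ∎

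We call $A$ the *weight* of the network. Define
$$\Psi(J)=\max_\gamma G(\gamma)(J-\gamma^2),\qquad J\ge0.$$
Since $AR=\kappa AG$ and $\kappa A\le J-\gamma^2$, every network satisfies
$$AR\le\Psi(J).\tag{7}$$
For the exponential gain, put $J_t=\log^2t$ and $\Gamma_t=\log t$. For the power gain, put $J_t=\Gamma_t=t^{2/(k+2)}$.

**Lemma 8.** *The function $\Psi$ is a convex increasing bijection of $[0,\infty)$. Fix $K\ge1$ and $b\ge0$. If $t$ is large and $\Psi(J)\le Kt$, then*
$$J\le CJ_t,\qquad \Psi(J+b)\le\Psi(J)+Ct/\Gamma_t.$$

*Proof.* Convexity holds because $\Psi$ is a maximum of affine functions. For the power gain, $\Psi(J)=C_kJ^{1+k/2}$. For the exponential gain, the maximizer is $\gamma=\sqrt{1+J}-1$, so $\Psi=2\gamma e^\gamma$ and $\Psi'/\Psi=1/(2\gamma)$. These formulas give the bijection and the first bound. They also show that $\Psi'/\Psi\le C/\Gamma_t$ wherever $\Psi\ge t$. By convexity the increment is largest when $\Psi(J)=Kt$, and there it is at most $Kt(e^{Cb/\Gamma_t}-1)$. ∎

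## B Detailed Proof of Theorem 1

Set
$$\ell=t^{1/p},\qquad\eta_t=J_t\,t^{1/p-1/2}\log t,\qquad\zeta_t=\mathcal L_t(0)-\mathcal L(0).$$
In both cases of the theorem, $p>2$ and $\eta_t\to0$. Also $\zeta_t\to0$ almost surely.

### B.1 Step 1: Capacity of Deep Horoballs

Let $x,x'$ lie in the support of $\mu$, and put $N=|(x,E_\theta(x),1)|$ and $N'=|(x',E_\theta(x'),1)|$. Then
$$\frac{x-x'}N=\Big(\frac xN-\frac{x'}{N'}\Big)-x'\Big(\frac1N-\frac1{N'}\Big).$$
Both brackets are components of $u_\theta(x)-u_\theta(x')$. Hence there is $C_0$ such that
$$|x-x'|\le t^{C_0}|u_\theta(x)-u_\theta(x')|\qquad\text{for } |\theta|\le t,\ t\ge2.\tag{8}$$

**Lemma 9.** *Eventually, the following hold for all $|\theta|\le t$, all $\xi$ and all $R\ge0$, where $\beta(x)=\beta_\xi(u_\theta(x))$.*

*(a) $\mathbb E(\beta(X)-\ell)_+\le Ct^{1/p-1/2}$.*

*(b) $\sum_i(\beta(X_i)-\ell)_+\le(R-\ell)_++Ct^{1/p+1/2}$.*

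*(c) If $\xi=u_\theta(X_i)$, then $\beta(X_j)\le s^*:=Ct^{2/p}$ for all $j\ne i$.*

*Proof.* By the strong law for U-statistics, eventually
$$\sum_{i\ne j}\Lambda(X_i,X_j)^p\le Ct^2.\tag{9}$$
Let $r\ge\ell$. If $\beta(x)>r$ and $\beta(x')>r$, then (4) and (8) give $|x-x'|\le4t^{C_0}e^{-r}\le e^{-r/2}$ for large $t$. Thus $\Lambda(x,x')\ge r/2$.

Markov's inequality now gives $\mu\{\beta>r\}^2\le Cr^{-p}$. Likewise, by (9), the number $N_r$ of samples in $\{\beta>r\}$ satisfies $N_r(N_r-1)\le Ct^2r^{-p}$, so $N_r\le1+Ctr^{-p/2}$. Integrating both bounds over $\ell\le r\le R$ proves (a) and (b), because $\ell^{1-p/2}=t^{1/p-1/2}$.

Finally, (9) bounds each $\Lambda(X_i,X_j)$ by $Ct^{2/p}$. Part (c) follows from (4) and (8). ∎

### B.2 Step 2: The Norm Controls the Risk

**Lemma 10.** *Fix $K\ge1$. Eventually, every interpolant (6) with $\Psi(J)\le Kt$ satisfies*
$$\mathcal L(f)\le AR/t-\zeta_t+C\eta_t.$$

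*Proof.* Lemma 8 gives $A\le CJ_t$ and $|\theta|\le t$. Let $f^\flat$ be obtained from $f$ by replacing each $\beta_{\xi_j}$ with $\min(\beta_{\xi_j},\ell)$. Then
$$|f-f^\flat|\le\sum_j|\alpha_j|(\beta_{\xi_j}-\ell)_+.$$
Since $f$ interpolates, Lemma 9 yields
$$\mathcal L_t(f^\flat)\le AR/t+C\eta_t,\qquad\mathcal L(f)\le\mathcal L(f^\flat)+C\eta_t.\tag{10}$$
We have $|f^\flat-\alpha_0|\le A\ell$. With (7), the first inequality in (10) therefore gives $|\alpha_0|\le CJ_t\ell$.

Let $\mathcal C$ be the family of sets $\{x:\langle\xi,u_\theta(x)\rangle>\tau\}$, indexed by all $(\theta,\xi,\tau)$. It is definable, so it has finite VC dimension. It contains the whole space and every set $\{\beta_\xi\circ u_\theta>r\}$. For $s\le\ell$,
$$(\min(\beta,\ell)-s)_+=\int_s^\ell\mathbf 1\{\beta>r\}\,dr,$$
and for $s>\ell$ the left side vanishes. Thus $f^\flat$ is a signed mixture of indicators from $\mathcal C$, of total mass at most $H=CJ_t\ell$.

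By the Sauer and Massart lemmas, such mixtures have Rademacher complexity at most $CH\sqrt{\log t/t}$. The map $a\mapsto|y-a|-|y|$ is $1$-Lipschitz and vanishes at zero. Symmetrization, contraction, McDiarmid's inequality and the Borel–Cantelli lemma show that eventually, for all such $f^\flat$,
$$|\mathcal L_t(f^\flat)-\mathcal L(f^\flat)-\zeta_t|\le CH\sqrt{\log t/t}\le C\eta_t.$$
Combining this with (10) proves the lemma. ∎

### B.3 Step 3: Approximation by Interpolants of Small Norm

We first describe the spikes. Fix $K$, and let $t\eta_t\le v\le Kt$. Put $J^v=\Psi^{-1}(v)$, and let $\gamma$ attain the maximum defining $\Psi(J^v)$. Set $R=\kappa G(\gamma)$ and $A^v=(J^v-\gamma^2)/\kappa$. Then $A^vR=v$ and $A^vs^*\le CJ_tt^{2/p}=o(t\eta_t)$. For large $t$, therefore,
$$A^v(R-s^*)\ge v-t\eta_t/2>0.\tag{11}$$
In particular $R>s^*\ge1$.

By Lemma 9(c), the neuron with center $u_\theta(X_i)$ and threshold $s^*$ equals $R-s^*$ at $X_i$ and vanishes at the other samples. So residuals $r_1,\dots,r_t$ can be removed at an additional weight of $\sum_i|r_i|/(R-s^*)$.

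**Lemma 11.** *Fix a Barron function $g$ of the encoder. Eventually the minimum $\hat J$ of (2) satisfies*
$$\Psi(\hat J)/t\le\mathcal L_t(g)+\eta_t+C/\Gamma_t.$$

*Proof.* Take $v=t\mathcal L_t(g)+t\eta_t$, which is eventually at most a fixed multiple of $t$. Use the corresponding $\gamma$ and $R$, and the $\theta$ of (3).

By (5), a Euclidean neuron equals $\psi(\beta_\xi)$ with $\psi=(q-\tau)_+$. The derivative $\psi'$ jumps at most once, from $0$ to at most $5$, and then decreases while staying positive. Hence
$$\psi(\beta)=\psi(0)+\int_{[0,R]}(\beta-s)_+\,d\lambda(s)$$
for a signed measure $\lambda$ of total variation at most $10$. Discretizing this and (3) gives a finite network (6), of weight at most $10\|m\|$, that is uniformly within $\eta_t/2$ of $g$.

The absolute residuals of this network sum to at most $v-t\eta_t/2$. By (11), spikes of total weight at most $A^v$ remove them. Hence $\hat J\le J^v+|\theta|^2+10\kappa\|m\|$, and Lemma 8 completes the proof. ∎

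### B.4 Other Technical Proofs

**Proof of Theorem 1.** Fix a Barron function $g$. It is bounded, so Hoeffding's inequality gives $\mathcal L_t(g)-\zeta_t\le\mathcal L(g)+\eta_t$ eventually. By (7) and Lemmas 10 and 11, eventually
$$\mathcal L(\hat f_t)\le\mathcal L(g)+C(\eta_t+1/\Gamma_t).\tag{12}$$

The map $u_0$ is continuous and injective on the compact support of $\mu$. Shallow ReLU networks are uniformly dense in the continuous functions on any compact set [21]. So the finite networks of the form (3) are dense in $L^1(\mu)$. Applying (12) to a sequence $g$ with $\mathcal L(g)\to\mathcal L^*$ proves consistency.

Finally, Lemma 10 gives $AR\ge t(\mathcal L^*-o(1))$, while $A\le CJ_t=o(t)$. Thus $R\to\infty$ when $\mathcal L^*>0$. ∎

**Proof of Corollary 3.** (a) Fix $\epsilon>0$. By convexity and uniqueness, any prediction farther than $\epsilon$ from the median at $x$ has conditional excess risk at least some $\delta(x)>0$. The integral of $\delta$ over the set where $\bar f_t$ makes such a prediction tends to zero. Hence so does the measure of that set.

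(b) Truncation to $[-1,1]$ does not increase $\mathcal L$ and preserves signs. Put $r(x)=\mathbb E[Y\mid X=x]$. For $|f|\le1$, the excess absolute risk is $\int|r|\,|f-\operatorname{sign}r|\,d\mu$. This is at least the excess classification error.

(c) The function $\mathbb E|v+U|$ increases with $|v|$, and equals $M+v^2/(4M)$ for $|v|\le2M$. So truncation at $M$ does not increase the perturbed risk. After truncation, that risk equals $M+\mathbb E(Y-f(X))^2/(4M)$. Subtracting its minimum gives the claim. ∎

**Proof of Theorem 4.** Part (a) is (12) with $g=f^*$ and $J_t=\Gamma_t=t^{1/4}$.

For (b), we let the neurons that remove the residuals also represent the signal. Take $\theta=0$ and $v=t\mathcal L^*+K_1t\eta_t$, where $K_1\ge1$ is chosen below. The corresponding $R$ is deterministic. It is $\mathcal O(t/\log t)$, because $v=2\gamma e^\gamma$ and $\mathcal L^*>0$.

By (5), $|(\varphi\circ q)'(0)|\le C$ and $|(\varphi\circ q)''(s)|\le Ce^{-2s}$. Apply Taylor's formula, discard the thresholds above $s^*$, and discretize. This gives a finitely supported signed measure $\lambda$ on $[0,s^*]$ with $\|\lambda\|\le C$ and
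$$\varphi(q(\beta))=\varphi(-1)+\int(\beta-s)_+\,d\lambda(s)+\mathcal O(1/t)\qquad(0\le\beta\le R).$$

Write $r_i=Y_i-f^*(X_i)$. Using Jordan decompositions, define
$$\lambda_i=\frac1t\left[\frac{(r_i)_+}{e_+(X_i)}\,(h(X_i)\lambda)_+-\frac{(r_i)_-}{e_-(X_i)}\,(h(X_i)\lambda)_-\right].$$
The measure $\lambda_i$ has the sign of $r_i$. It satisfies $\|\lambda_i\|\le C|r_i|/t$ and $\mathbb E[\lambda_i\mid X_i]=h(X_i)\lambda/t$. Put $\alpha_0=a+\varphi(-1)\int h\,d\mu$ and
$$g(x)=\alpha_0+\sum_i\int\big(\beta_{u_0(X_i)}(u_0(x))-s\big)_+\,d\lambda_i(s).$$

Evaluate $g$ at $X_j$ and condition on $X_j$. The terms with $i\ne j$ are i.i.d., and their sum has mean $f^*(X_j)-\alpha_0+\mathcal O(1/t)$. Replacing $\beta$ by $\min(\beta,\ell)$ changes both this sum and its mean by $\mathcal O(t^{1/p-1/2})$. This follows from the symmetry of $\beta$ and Lemma 9(a,b) with $\xi=u_0(X_j)$, after subtracting the term $i=j$ in (b).

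After the replacement each term is bounded by $C\ell/t$. By Hoeffding's inequality and a union bound, eventually for all $j$,
$$|g(X_j)-f^*(X_j)-o_j|\le C\eta_t,\qquad o_j=\int(R-s)\,d\lambda_j(s).$$
Here $C$ does not depend on $K_1$.

The number $o_j$ has the sign of $r_j$. Since $R=o(t)$,
$$(R-s^*)\|\lambda_j\|\le|o_j|\le R\|\lambda_j\|\le|r_j|.$$
Consequently $|Y_j-g(X_j)|\le|r_j|-(R-s^*)\|\lambda_j\|+C\eta_t$. Adding spikes gives an interpolant of weight at most
$$\sum_j\|\lambda_j\|+\sum_j\frac{|r_j|-(R-s^*)\|\lambda_j\|+C\eta_t}{R-s^*}=\frac{t\mathcal L_t(f^*)+Ct\eta_t}{R-s^*}.$$

Because $Y$ is bounded, eventually $\mathcal L_t(f^*)\le\mathcal L^*+\eta_t$ and $|\zeta_t|\le\eta_t$. For large $K_1$, (11) shows that the weight is at most $A^v$. Hence $\Psi(\hat J)\le v$, and Lemma 10 gives $\mathcal L(\hat f_t)\le\mathcal L^*+C\eta_t$. ∎

## C Proof of Theorem 2

Write each neuron as $a_j\sigma(\omega_j\beta_{\xi_j}+b_j')$, where $\omega_j=2|w_j|/\kappa$. Put $\alpha_j=a_j\omega_j$ and $A=\sum|\alpha_j|$. We still have $\kappa A\le J-\gamma^2$, so (7) holds, with $\Psi(J)$ a multiple of $J^{3/2}$. By (F) and the Borel–Cantelli lemma, eventually all distances between samples exceed $t^{-C}$.

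### C.1 An Upper Bound on the Norm

Fix $\epsilon\in(0,1/2)$ and a finite network $g$ of the form (3) with $\mathcal L(g)\le\mathcal L^*+\epsilon$. Put $v=t(\mathcal L_t(g)+2\epsilon)$, and choose $J^v$ and $\gamma$ as in B.3. Then $R\asymp t^{1/3}$ and $J^v=\gamma^2+v/G$.

Uniformly in $R\ge1$, the profiles $(q-\tau)_+$ have derivative at most $5e^{-2s}$. To any fixed accuracy, they can therefore be approximated by boundedly many ReLUs with bounded coefficients. Each ReLU is a uniform limit of rescaled softplus functions. So some softplus network $\tilde g$ is uniformly within $\epsilon$ of $g$, with read-out norm bounded independently of $R$.

Let $r_i=Y_i-\tilde g(X_i)$. Add the neurons $a_i\sigma(\omega_i(\beta_{u_\theta(X_i)}-\epsilon R))$, with $|w_i|^2=(|r_i|+\epsilon)/(2G)$. The $i$-th activation is at least $2(1-\epsilon)G|w_i|$ at $X_i$. At the other samples $\beta=\mathcal O(\log t)$, so the activation there is at most $\exp(-t^{1/6}/C)$.

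The interpolation equations for the $a_i$ are thus diagonal up to exponentially small entries. For large $t$ they have a solution with
$$|a_i|\le\frac{|r_i|+\epsilon}{2(1-\epsilon)G|w_i|}=\frac{|w_i|}{1-\epsilon}.$$
The added norm is at most $(1-\epsilon)^{-2}v/G$. Hence the squared norm $\hat J$ of the estimator is at most $(1-\epsilon)^{-2}J^v+C$. Letting $\epsilon\to0$ along a sequence gives, almost surely,
$$\limsup\Psi(\hat J)/t\le\mathcal L^*,\qquad \hat J\le Ct^{2/3}\ \text{ eventually}.\tag{13}$$

### C.2 A Uniform Law for Networks of Norm $\mathcal O(t^{2/3})$

Now define $f^\flat$ by cutting at $\ell=C_1\log t$, with $C_1$ large. By (4), (8) and (F), each set $\{\beta>\ell\}$ contains at most one sample, and $\mathbb E(\beta-\ell)_+\le1/t$. Since $\sigma$ is $1$-Lipschitz, an interpolant with $J\le Ct^{2/3}$ satisfies
$$\mathcal L_t(\pi_Mf^\flat)\le\Psi(J)/t,\qquad\mathcal L(\pi_Mf)\le\mathcal L(\pi_Mf^\flat)+A/t.$$
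By (13), it suffices to show that $(\mathcal L-\mathcal L_t)(\pi_Mf^\flat)\to0$ almost surely, uniformly over $J\le Ct^{2/3}$. We make three reductions, each of which changes both risks by $o(1)$ uniformly.

We use two standard facts [22, Chapter 9]. A uniformly bounded class of pseudo-dimension $V$ has $L^1$ covering numbers at most $(C/\epsilon)^{CV}$ under every probability measure. For fixed $\epsilon>0$, its uniform deviation exceeds $\epsilon$ with probability at most $\exp(C_\epsilon V-t/C_\epsilon)$.

*The encoder.* As a function of $u$, $f^\flat$ is $t^{C_2}$-Lipschitz for some $C_2$. By definability, the coordinates of $u_\theta$ form classes of finite pseudo-dimension. So $\{u_\theta:|\theta|\le t\}$ contains an $L^1(\mu)$-net of radius $t^{-C_2-2}$ and cardinality at most $t^C$.

For the net point $\theta'$ closest to $\theta$, the set $\{|u_\theta-u_{\theta'}|>t^{-C_2-1}\}$ has $\mu$-measure at most $1/t$. These sets lie in one definable family, so their empirical measures also tend to zero uniformly. The truncated loss is bounded, so we may replace $\theta$ by $\theta'$.

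*Neurons with $\omega_j>1$.* There are at most $Ct^{2/3}$ of these. Up to an additive constant and an exponentially small error, their biases can be taken in $[-2t,2t]$. Their parameters, together with $R$, then lie in polynomially bounded ranges and enter with polynomially bounded Lipschitz constants. Hence, up to a constant, their sum is uniformly within $1/t$ of a member of a fixed set of cardinality $\exp(Ct^{2/3}\log t)$.

*Neurons with $\omega_j\le1$.* We use the near-field and far-field splitting of the fast multipole method. For each net point $\theta'$, start from $[-2,2)^D$ and split a dyadic cube whenever its probability under the law of $u_{\theta'}(X)$ exceeds $t^{-5/6}$. By (8) and (F), this stops within $C\log t$ levels. It leaves at most $Ct^{5/6}\log t$ cells.

These partitions are deterministic. By Chernoff's bound, eventually all their cells have empirical mass at most $2t^{-5/6}$. The depth bound does not depend on $C_1$, so we may take $C_1$ large enough that $2e^{-\ell}$ is below the diameter of every cell.

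Call a cell *far* from $\xi_j$ if its center $z$ satisfies $\varrho=|z-\xi_j|\ge8\operatorname{diam}$. On a far cell the cut at $\ell$ is inactive. For a complex displacement $y$ with $|y|\le\varrho/4$, the quadratic $\sum_k(z_k+y_k-\xi_{j,k})^2$ differs from $\varrho^2$ by at most $9\varrho^2/16$. So $\beta_{\xi_j}$ extends analytically to this complex ball, and differs there from $\beta_{\xi_j}(z)$ by less than $1/2$.

On the strip $|\operatorname{Im}v|\le1/2$, softplus is analytic and $|\sigma'|\le1$. The neuron therefore differs from its value at $z$ by at most $|\alpha_j|$ on the ball. By Cauchy's estimates, its Taylor polynomial of degree $\lceil\log_2t\rceil$ approximates it on the cell to within $|\alpha_j|/t$.

At each level only boundedly many cells are not far from $\xi_j$. On these we replace the neuron by a constant, with error at most $|\alpha_j|\ell$. Summing over $j$, these neurons equal a piecewise polynomial up to an error whose population and empirical $L^1$ norms are at most
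$$A/t+CA\,t^{-5/6}\log^2t=o(1).$$

*Conclusion.* We are left with at most $\exp(Ct^{2/3}\log t)$ deterministic classes. Each is the truncation of an affine space of dimension at most $t^{5/6}(\log t)^C$, so its pseudo-dimension is $o(t)$. The absolute loss is $1$-Lipschitz, so the covering and deviation bounds carry over to the losses. A union bound and the Borel–Cantelli lemma finish the proof. ∎

## D Proofs of the Negative Results

### D.1 Proof of Theorem 5

Use the coordinate $\vartheta=\arctan x\in I=[0,1/4]$. With probability tending to one the labels are not all equal, so $G>0$. As in Lemma 7, a solution has the form
$$f(\vartheta)=\alpha_0+\sum_j\alpha_j(\cos(\vartheta-\omega_j)-\tau_j)_+,\qquad|\tau_j|\le1,$$
with $J=\gamma^2+2A/G$. It therefore minimizes $A=\sum_{j\ge1}|\alpha_j|$ among all interpolants of this form.

Order the samples, and write
$$g_i=\vartheta_{i+1}-\vartheta_i,\qquad m_i=\frac{Y_{i+1}-Y_i}{g_i},\qquad K=\sum_{1<i<t}|m_i-m_{i-1}|.$$
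With probability tending to one, all gaps exceed $t^{-3}$. Since $\mathbb E[g_i^{-1};g_i>t^{-3}]=\mathcal O(t\log t)$, we have $K=\mathcal O_P(t^2\log t)$.

*An upper bound on $A$.* Interpolate on each gap by a combination of $\sin$ and $\cos$. Its derivatives at the ends of gap $i$ are $m_i+\mathcal O(g_i)$. This interpolant is its first piece plus the neurons $(\sin(\vartheta-\vartheta_i))_+$, weighted by the jumps of the derivative. The first piece is a constant plus one neuron with $\tau=-1$. Thus
$$A\le K+|m_1|+C=K+\mathcal O_P(t).\tag{14}$$

*A dual certificate.* Let $Q$ be continuous and piecewise linear, with $Q(\vartheta_i)=\operatorname{sign}(m_i-m_{i-1})$ for $1<i<t$, and zero outside $(\vartheta_1,\vartheta_t)$. Integration by parts gives $\int Q\,df'=K$.

Given the inputs, the values $Q(\vartheta_i)$ are centered, by the symmetry of $Y$. They are independent along each residue class of $i$ modulo $3$. Since $\sum g_i^2=\mathcal O_P(1/t)$, Kolmogorov's inequality gives
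$$\epsilon_t:=\sup_{a<b}\Big|\int_a^bQ\Big|=\mathcal O_P(t^{-1/2}).$$

Let $Z_j$ be the set of zeros of $\cos(\vartheta-\omega_j)-\tau_j$ in $I$. The second derivative of neuron $j$ has an atom of mass $\sqrt{1-\tau_j^2}$ at each point of $Z_j$. It also has density $-\cos(\vartheta-\omega_j)$ on at most two intervals. By integration by parts, this density integrates against $Q$ to at most $4\epsilon_t$ in absolute value. Define
$$d_j=1-\sqrt{1-\tau_j^2}\sum_{z\in Z_j}|Q(z)|.$$
If $Z_j$ has two points, they are within $1/4$ of each other, so $\sqrt{1-\tau_j^2}\le1/8$ and $d_j\ge3/4$. In every case,
$$0\le\sum_{z\in Z_j}(1-|Q(z)|)\le3d_j.$$
The identity $\int Q\,df'=K$ gives $K\le\sum_j|\alpha_j|(1-d_j+4\epsilon_t)$. With (14),
$$\sum_j|\alpha_j|\sum_{z\in Z_j}(1-|Q(z)|)\le3(A-K+4\epsilon_tA)=o_P(t^2).\tag{15}$$

*The errors are not confined to spikes.* Call gap $i$ *good* if $g_i\in[\frac1{4t},\frac1{2t}]$ and $(Y_{i-1},Y_i,Y_{i+1},Y_{i+2})=(1,-1,1,-1)$. By the law of large numbers for uniform spacings, a fixed positive fraction of the gaps is good with probability tending to one. On a good gap, $Q$ runs from $1$ to $-1$. So $1-|Q(z)|$ equals $2/g_i$ times the distance from $z$ to the nearer endpoint.

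On such a gap, replace each neuron by the analytic branch it follows at the midpoint. This changes the neuron only beyond one of its zeros, and by at most the distance from that zero to the nearer endpoint. Hence $f$ is uniformly within
$$e_i=\frac{g_i}2\sum_j|\alpha_j|\sum_{z\in Z_j\cap(\vartheta_i,\vartheta_{i+1})}(1-|Q(z)|)$$
of some $T_i\in\operatorname{span}(1,\cos,\sin)$. By (15), the sum of $e_i$ over the good gaps is $o_P(t)$.

In the variable $y=\tan(\vartheta/2)$, $T_i$ is a quadratic divided by $1+y^2$. By the Remez inequality, there is an absolute $\delta_0\in(0,1)$ such that $|T_i|\ge\delta_0\sup|T_i|$ on at least a third of the gap. Also $\sup|T_i|\ge1-e_i$.

All but $o_P(t)$ good gaps have $e_i\le\delta_0/4$. On a third of each of these, $|f|\ge\delta_0/2$. This proves the first claim. The second follows from $\mathbb E|Y-a|\ge\mathbb E|Y|+|a|/3$. ∎

### D.2 Proof of Proposition 6

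Fix $p'\in(p,2)$, and let $\mathbb P(V>v)=v^{-p'/2}$ for $v\ge1$. Let $X$ be uniform on $[1,2]$ with probability $1/2$, and equal to $e^{-V}$ otherwise. Let $Y=X+U$, where $U$ is independent of $X$ and uniform on $[-1,1]$.

For two inputs of the second kind,
$$\Lambda\le C+\min(V,V')+\log_+\frac1{|V-V'|}.$$
The minimum has tail $v^{-p'}$, and $V$ has a bounded density. So (A$_p$) holds.

Let $e^{-S}$ be the smallest distance between two samples, and choose $\delta>0$ with $1+3\delta<2/p'$. With probability tending to one, the two largest values of $V$ exceed $t^{1+3\delta}$. Together with (A$_p$), this gives $t^{1+3\delta}\le S\le t^C$. With probability tending to one, the labels of the closest pair also differ by at least $1/t$.

A network consisting only of spikes, with threshold $S+C$ and $R=2S$, interpolates. Hence $\hat J\le C\log^2t$. The function $\beta_\xi$ is $e^R$-Lipschitz, so fitting the closest pair forces $\hat Ae^{\hat R-S}\ge1/t$. Therefore $\hat R\ge S-2\log t$.

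Compare the solution with a network consisting only of spikes at radius $\hat R+t^{1+\delta}$. That network has weight $\mathcal O(t^{-\delta})$. Its value of $\gamma^2$ exceeds $\hat\gamma^2$ by $\mathcal O(t^{1+\delta}\log t/\hat R)=o(1)$. Minimality now forces $\hat A=o(1)$.

By (4), $\int_1^2\beta_\xi(u(x))\,dx$ is bounded uniformly in $\xi$ and $R$. So $\hat f_t$ is within $o(1)$ of a constant in $L^1[1,2]$. The conditional excess risk of a prediction $a$ at $x$ is at least $\frac12\min\{(a-x)^2,1\}$. Its integral over $[1,2]$ is bounded below uniformly in $a$, which proves the proposition. ∎
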